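\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Id}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\kk}[2]{|#1\rangle\!\langle#2|}
\newcommand{\kb}[1]{\kk{#1}{#1}}
\newcommand{\dn}[1]{\|#1\|_{\mathcal D}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\NW}{N^{W}_{\eps,\delta}}
\newcommand{\ND}{N^{D}_{\eps,\delta}}
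\newcommand{\NB}{N^{W+D}_{\eps,\delta}}

\title{Separating Wigner and Characteristic Function Measurements in Fidelity Estimation for Continuous Variable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fawzi, Oufkir and Salzmann bounded the number of copies needed to estimate the fidelity with a pure continuous variable state from displaced parity measurements, which sample the Wigner function. We ask how far this number can be lowered by displacement measurements, the binary measurements that sample the characteristic function. The prepared state is arbitrary and each copy is measured once.

For fixed small error and failure probability, we construct single-mode targets of mean photon number at most $E$ that need $E^{1-o(1)}$ parity measurements, the largest possible exponent, but only $E^{o(1)}$ displacement measurements. In the opposite direction the gap is at most quadratic, for every pure target on any number of modes, if the error may grow by a factor of ten. We show that the exponent two is optimal. For each fixed number of modes we determine all pairs of exponents in $E$, independent of the accuracy, that the two sample complexities can have. There are also targets for which either measurement alone needs $E^{1-o(1)}$ copies while the two together need $E^{o(1)}$. The asymmetry is not visible in the smoothed $L^1$-norms of the two functions: each is at most the square of the other, up to a rescaling of the smoothing parameter and a factor depending only on it.
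\end{abstract}

\tableofcontents

\section{Introduction}

Direct fidelity estimation \cite{FL11,dSLP11} checks a prepared state $\sigma$ against a known pure target $\rho$ without reconstructing $\sigma$. One expands $F(\rho,\sigma)=\Tr(\rho\sigma)$ in observables that are available in the laboratory and measures a random selection of them. For an oscillator coupled to an ancilla qubit, two families of binary measurements are in common use.

The first consists of the displaced parities. With $D(\alpha)$ the displacement operator of $m$ modes and $\Pi$ the parity operator, the outcome $\pm1$ has mean
\begin{equation}\label{eq:w}
w_\sigma(\alpha)=\Tr\big(\sigma D(\alpha)\Pi\big)=(\pi/2)^m\,W_\sigma(\alpha/2),
\end{equation}
where $W_\sigma$ is the Wigner function. Fawzi, Oufkir and Salzmann \cite{FOS24} call this the \emph{Wigner model}. They bound its sample complexity from above by a smoothed $L^1$-norm of $W_\rho$ and prove matching lower bounds for several families of targets. For instance, the Fock state with $E$ photons needs $\Theta(E)$ copies at fixed accuracy.

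The second family uses a displacement conditioned on the ancilla \cite{FH20,CI20}. The experimenter chooses $\alpha\in\C^m$ and an angle $\theta$, and the outcome $\pm1$ has mean
\begin{equation}\label{eq:chi}
\re\big(e^{i\theta}\chi_\sigma(\alpha)\big),\qquad \chi_\sigma(\alpha)=\Tr\big(\sigma D(\alpha)\big).
\end{equation}
We call this the \emph{displacement model}. It is the continuous variable counterpart of the Pauli model, which \cite{FOS24} studies for qubits.

The functions $w_\sigma$ and $\chi_\sigma$ are related by a Fourier transform, and they coincide for states of even parity, such as the even Fock states. One might therefore expect the lower bounds of \cite{FOS24} to reflect a hardness of the target that does not depend on which function is measured. This leads to the question:
\begin{center}
\emph{How much can be gained by measuring the characteristic function\\ instead of, or together with, the Wigner function?}
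\end{center}
We show that the gain can be superpolynomial already for one mode, whereas the loss is at most quadratic. On the scale of powers of the energy we determine exactly how the two models can compare.

\subsection{Main results}

Let $\NW(\rho)$ and $\ND(\rho)$ be the least numbers of copies with which $F(\rho,\sigma)$ can be estimated to within $\eps$, with failure probability at most $\delta$ for every state $\sigma$, in the Wigner and the displacement model. Each copy is measured once, and the settings may be chosen adaptively. We write $\NB(\rho)$ if either type of measurement may be chosen for each copy. In the statements below $0<\eps\le1/16$ and $0<\delta\le1/4$, and $o(1)$ refers to $E\to\infty$ with $\eps,\delta$ fixed.

\bigskip
\noindent\textbf{Displacements can be superpolynomially better:}
Every pure single-mode state of mean photon number at most $E$ can be handled with $O_{\eps,\delta}(E)$ copies in either model (Proposition~\ref{prop:energy}). Corollary~\ref{cor:examples} gives explicit states of this kind with
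\begin{equation}\label{eq:intro1}
\NW(\rho)=E^{1-o(1)},\qquad \ND(\rho)=E^{o(1)}.
\end{equation}
For parity measurements they are almost as hard as Fock states, and nearly all of this cost disappears in the displacement model. Another choice of parameters gives single-mode states with $\NW\ge e^{\Omega(n)}$ and $\ND\le e^{O_{\eps,\delta}(\sqrt n)}$, for $n\to\infty$.

\bigskip
\noindent\textbf{Displacements are at most quadratically worse:}
In Theorem~\ref{thm:quadratic} we prove, for every pure state on any number of modes and without an energy constraint, that
\begin{equation}\label{eq:intro2}
N^D_{10\eps,\delta}(\rho)\le \frac{C\eps^2}{\log(1/\delta)}\,\NW(\rho)^2
\end{equation}
with an absolute constant $C$. The exponent $2$ cannot be lowered, since there are single-mode states with $\NW=E^{1/2+o(1)}$ and $\ND=E^{1-o(1)}$.

\bigskip
\noindent\textbf{All pairs of exponents:}
Fix $m$. Call a pair $(a,b)$ \emph{attainable} if there are numbers $E_k\to\infty$ and pure $m$-mode states $\rho_k$ of total mean photon number at most $E_k$ such that
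\begin{equation}\label{eq:attainable}
\NW(\rho_k)=E_k^{\,ma+o(1)},\qquad \ND(\rho_k)=E_k^{\,mb+o(1)}
\end{equation}
for all fixed $\eps,\delta$ in the above range. Theorem~\ref{thm:region} shows that the attainable pairs are exactly the points of the trapezoid
\begin{equation}\label{eq:region}
0\le a\le1,\qquad 0\le b\le\min\{1,2a\}.
\end{equation}

\bigskip
\noindent\textbf{Using both measurements:}
Corollary~\ref{cor:examples} also gives single-mode states of mean photon number at most $E$ with
\begin{equation}\label{eq:intro3}
\NW(\rho)=E^{1-o(1)},\qquad \ND(\rho)=E^{1-o(1)},\qquad \NB(\rho)=E^{o(1)}.
\end{equation}
These targets have even parity, so $w_\rho$ and $\chi_\rho$ are the same function.

\bigskip
\noindent\textbf{Comparison of the $L^1$-norms:}
The protocol of \cite{FOS24} samples points according to the modulus of a smoothed version of the target's function. Its cost is governed by the smoothed $L^1$-norm $\|\cdot\|_1^{(\eps)}$, defined in \eqref{eq:smooth}. In Theorem~\ref{thm:norms} we prove for all pure states that
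\begin{equation}
\|\chi_\rho\|_1^{(3\eps)}\le\big(\|w_\rho\|_1^{(\eps)}\big)^2,\qquad
\|w_\rho\|_1^{(4\eps)}\le\eps^{-2}\big(\|\chi_\rho\|_1^{(\eps)}\big)^2 .
\end{equation}
Hence \eqref{eq:intro1} cannot be reached by applying that protocol to $\chi_\rho$. Our protocol estimates an observable that is close to $\rho$ only in operator norm.

\subsection{Related work}

The closest work is \cite{FOS24}. We use its sampling rule and its two-point lower bound. Our examples are modelled on its spike states, in which the Wigner function is made small by placing the spikes so that their pairwise midpoints are distinct. We impose this property separately on each digit of the position. This keeps the Wigner function small and makes each digit testable by displacements. The use of position digits as subsystems is in the spirit of the encoding of \cite{GKP01}.

Fidelity estimators based on the characteristic function of an oscillator appear in \cite{UC24}. For finite systems, the cost of sampling protocols has been related to stabiliser entropies for Pauli measurements \cite{LOH22} and to mana for phase point measurements \cite{LWW25}. Estimators optimised by convex programming are studied in \cite{SRS24,CL26}. We are not aware of an earlier separation between the optimal sample complexities of the Wigner and displacement models, or of a general inequality between them.

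Two of our tools are standard. The duality between two-point lower bounds and linear estimators, used in the proof of \eqref{eq:intro2}, goes back to Donoho and Liu \cite{DL91}. The quadratic saving from Chebyshev polynomials is the one behind the approximate degree of AND \cite{NS94} and approximate ground state projectors \cite{AKLV13}.

Theorem~\ref{thm:norms} is an analogue of the sum--difference inequalities of additive combinatorics \cite{TV06}. Entropic inequalities of this kind for quantum convolutions are studied in \cite{BGJ24,Goo26}. The bound of $\chi_\rho$ by $w_\rho$ is a form of the change of window inequality \cite{Gro01}. For the reverse bound we combine the Fourier identity for products of ambiguity functions \cite{Sus62,Wer84} with an argument of Donoho and Stark \cite{DS89}.

\subsection{Outline of the article}
\begin{itemize}
\item[-] Section~\ref{sec:prelim} fixes notation and gives one criterion each for upper and lower bounds.
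\item[-] Section~\ref{sec:general} proves the bounds that hold for all targets.
\item[-] Section~\ref{sec:examples} constructs the examples and determines the attainable pairs.
\item[-] Section~\ref{sec:norms} compares the $L^1$-norms.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$, $\hs{\cdot}$ and $\tn{\cdot}$ for the operator, Hilbert--Schmidt and trace norms. Inner products are linear in the second argument, and sample complexities are positive integers. Unless stated otherwise, $0<\eps\le1/16$ and $0<\delta\le1/4$.

Norms of functions on $\C^m$ refer to the measure $d\mu=\pi^{-m}d\alpha$. As in \cite{FOS24}, the smoothed $L^1$-norm is
\begin{equation}\label{eq:smooth}
\|h\|_1^{(\eps)}=\inf\big\{\|\tilde h\|_1:\ \|h-\tilde h\|_2\le\eps\big\}.
\end{equation}

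\subsection{Displacement operators}
We use the following standard facts \cite{Wer84,Gro01}. On $L^2(\R^m)$,
\begin{equation}\label{eq:weyl}
D(\alpha)D(\beta)=e^{(\alpha\cdot\bar\beta-\bar\alpha\cdot\beta)/2}D(\alpha+\beta),\qquad \Pi D(\alpha)\Pi=D(-\alpha)=D(\alpha)^*.
\end{equation}
For one mode, the displacements are up to phases the operators $e^{ipX}T_t$ with $p,t\in\R$, where $X$ is the position operator and $(T_t\xi)(x)=\xi(x-t)$. Moyal's identity states that the function $\langle\xi,D(\cdot)\zeta\rangle$ has $L^2$-norm $\|\xi\|\|\zeta\|$. The map $\Op(h)=\int h(\alpha)D(\alpha)\,d\mu$ is unitary from $L^2(\mu)$ onto the Hilbert--Schmidt operators, and every state satisfies
\begin{equation}\label{eq:inversion}
\rho=\Op(\overline{\chi_\rho})=\Op(w_\rho)\,\Pi .
\end{equation}
For a trace class operator $\Delta$, the functions $\chi_\Delta$ and $w_\Delta$ are continuous and vanish at infinity. If $\Delta$ is self-adjoint, $w_\Delta$ is real.

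We define the \emph{displacement cost} of an operator by
\begin{equation}
\dn A=\inf\Big\{|\nu|(\C^m):\ A=\int D(\alpha)\,d\nu(\alpha)\Big\},
\end{equation}
where $\nu$ ranges over finite complex measures and the integral is weak. The cost dominates the operator norm and satisfies the triangle inequality. By \eqref{eq:weyl},
\begin{equation}\label{eq:algebra}
\dn{AB}\le\dn A\dn B,\qquad \dn{A\otimes B}\le\dn A\dn B,\qquad \dn{\Pi A\Pi}=\dn A .
\end{equation}
Squeezing permutes the displacements and commutes with $\Pi$, so squeezing the target changes none of the three sample complexities.

\subsection{Criteria for upper and lower bounds}

\begin{lemma}\label{lem:upper}
Let $\rho$ be pure and let $0\le\eps'<\eps$ be arbitrary. If $\|\rho-A-B\Pi\|\le\eps'$, then
\[
\NB(\rho)\le1+2\left(\frac{\dn A+\dn B}{\eps-\eps'}\right)^2\log\frac2\delta .
\]
The same bound holds for $\ND(\rho)$ if $B=0$, and for $\NW(\rho)$ if $A=0$.
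\end{lemma}
\begin{proof}
Represent $A$ and $B$ by measures $e^{i\theta}d|\nu|$ and $e^{i\theta'}d|\nu'|$ whose total variations sum to $L$. The number
\[
\re\Tr\big(\sigma(A+B\Pi)\big)=\int\re\big(e^{i\theta}\chi_\sigma\big)\,d|\nu|+\int w_\sigma\cos\theta'\,d|\nu'|
\]
is within $\eps'$ of $F(\rho,\sigma)$. Draw the type of measurement and the point $\alpha$ according to $|\nu|/L$ and $|\nu'|/L$. Multiply the outcome by $L$ for the first type and by $L\cos\theta'(\alpha)$ for the second. This gives an unbiased estimator of the displayed number with values in $[-L,L]$, and Hoeffding's inequality yields the claim.
\end{proof}

For lower bounds we use the two-point bound established in the proof of \cite[Theorem 3.3]{FOS24}. Suppose that $N$ adaptively chosen binary measurements distinguish two states $\sigma_+,\sigma_-$ with both error probabilities at most $\delta$. If $g_\pm$ denotes the mean outcome as a function of the setting, then
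\begin{equation}\label{eq:twopoint}
N\,\sup\frac{(g_+-g_-)^2}{1-g_-^2}\ \ge\ \log\frac1{3\delta}.
\end{equation}
The supremum is over all settings, with $0/0=0$. A fidelity estimator provides such a test whenever the two fidelities differ by more than $2\eps$.

\begin{lemma}\label{lem:lower}
Let $\rho$ be pure, and let $\Delta$ be self-adjoint with $\tn\Delta\le1/2$ and $\Tr(\rho\Delta)>2\eps$.
\begin{enumerate}
\item We have $4\,\NW(\rho)\,\|w_\Delta\|_\infty^2\ge\log\frac1{3\delta}$.
\item If $|\chi_\Delta(\alpha)|\le M|\alpha|$ for some $M$ and all $\alpha$, then $4\,\ND(\rho)\,\|\chi_\Delta\|_\infty^2\ge\log\frac1{3\delta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\lambda\ge1$ let $\tau_\lambda$ be the thermal state with characteristic function $e^{-\lambda|\alpha|^2}$. Both $\|\tau_\lambda\|$ and $\|w_{\tau_\lambda}\|_\infty$ are at most $\lambda^{-m}$. With $\Delta_\pm$ the positive and negative parts of $\Delta$, define the states
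\[
\sigma_\pm=\Delta_\pm+(1-\Tr\Delta_\pm)\,\tau_\lambda .
\]
Then $\sigma_+-\sigma_-=\Delta-(\Tr\Delta)\tau_\lambda$, so their fidelities with $\rho$ differ by more than $2\eps$ for large $\lambda$.

In the Wigner model, $|g_-|\le\frac12+\lambda^{-m}$ and $|g_+-g_-|\le\|w_\Delta\|_\infty+\lambda^{-m}$. Letting $\lambda\to\infty$ in \eqref{eq:twopoint} proves the first claim.

For the second claim, note that $\Tr\Delta=\chi_\Delta(0)=0$. For $\lambda\ge M^2/\|\chi_\Delta\|_\infty^2$ we therefore have
\begin{align*}
(g_+-g_-)^2&\le\|\chi_\Delta\|_\infty^2\min\{1,\lambda|\alpha|^2\},\\
1-g_-^2&\ge1-|\chi_{\sigma_-}(\alpha)|\ge\tfrac12\big(1-e^{-\lambda|\alpha|^2}\big)\ge\tfrac14\min\{1,\lambda|\alpha|^2\},
\end{align*}
and \eqref{eq:twopoint} applies again.
\end{proof}

\section{Bounds for all target states}\label{sec:general}

The two results of this section give the constraints in \eqref{eq:region}.

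\begin{theorem}[Displacements are at most quadratically worse]\label{thm:quadratic}
For every $m$ and every pure state $\rho$ on $L^2(\R^m)$,
\[
N^D_{10\eps,\delta}(\rho)\le \frac{C\eps^2}{\log(1/\delta)}\,\NW(\rho)^2 .
\]
The bound is achieved by a non-adaptive protocol.
\end{theorem}

\begin{proposition}[Targets of bounded energy]\label{prop:energy}
If a pure state $\rho$ on $L^2(\R^m)$ has total mean photon number at most $E$, where $E\ge1$, then $\NW(\rho)$ and $\ND(\rho)$ are both $O_{m,\eps,\delta}(E^m)$.
\end{proposition}

\subsection{Proof of the quadratic bound}
Any protocol in the Wigner model yields, by duality, a combination of displaced parities that approximates $\rho$. Its square still approximates $\rho$, and it is a combination of displacements.

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Let $N=\NW(\rho)$, which is finite by \cite[Theorem 4.1]{FOS24}. Define $\vartheta>0$ by $4N\vartheta^2=\log\frac1{3\delta}$, and put $L=2\eps/\vartheta$. Let $\Delta\ne0$ be self-adjoint and trace class, and set $t=2\tn\Delta+\|w_\Delta\|_\infty/\vartheta$. Then $\tn{\Delta/t}\le1/2$ and $\|w_{\Delta/t}\|_\infty<\vartheta$. Lemma~\ref{lem:lower} forces $\Tr(\rho\Delta/t)\le2\eps$, that is,
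\[
\Tr(\rho\Delta)\le4\eps\tn\Delta+L\|w_\Delta\|_\infty .
\]
Consider the real Banach space of pairs $(\Delta,h)$ with $\Delta$ self-adjoint and trace class and $h\in C_0(\C^m,\R)$, with norm $4\eps\tn\Delta+L\|h\|_\infty$. On the subspace of pairs $(\Delta,w_\Delta)$, the functional $\Tr(\rho\Delta)$ has norm at most one. By the Hahn--Banach and Riesz representation theorems, there are a self-adjoint $R$ with $\|R\|\le4\eps$ and a real measure $\nu$ of total variation at most $L$ such that
\[
\Tr(\rho\Delta)=\Tr(R\Delta)+\int w_\Delta\,d\nu\qquad\text{for all }\Delta.
\]
This says that $\rho-R=B\Pi$ with $B=\int D(\alpha)\,d\nu$. In particular, $L\ge\|B\|\ge3/4$.

Put $A=(B\Pi)^2=B\,(\Pi B\Pi)$. Then $\dn A\le L^2$ by \eqref{eq:algebra}. Since $\rho^2=\rho$,
\[
\|A-\rho\|=\|R^2-\rho R-R\rho\|\le16\eps^2+8\eps\le9\eps .
\]
Lemma~\ref{lem:upper} gives $N^D_{10\eps,\delta}(\rho)\le1+2L^4\eps^{-2}\log(2/\delta)\le3L^4\eps^{-2}\log(2/\delta)$. Finally, insert $L^2=16\eps^2N/\log\frac1{3\delta}$ and use $\delta\le1/4$.
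\end{proof}

\subsection{Proof of the energy bound}
\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Write $\rho=\kb\psi$. Each of $\chi_\rho$ and $w_\rho$ has the form $h(\alpha)=\langle\psi,D(\alpha)\zeta\rangle$ with $\zeta\in\{\psi,\Pi\psi\}$. The annihilation operators satisfy $[a_k,D(\alpha)]=\alpha_kD(\alpha)$, so
\[
\alpha_kh(\alpha)=\langle a_k^*\psi,D(\alpha)\zeta\rangle-\langle\psi,D(\alpha)a_k\zeta\rangle .
\]
Moyal's identity gives $\int|\alpha|^2|h|^2d\mu\le4E+2m$. Restricting $h$ to the ball $|\alpha|^2\le R^2:=4(4E+2m)/\eps^2$ therefore changes it by at most $\eps/2$ in $L^2$. By Cauchy--Schwarz, the squared $L^1$-norm of the restriction is at most the measure $R^{2m}/m!$ of the ball. The claim follows from \eqref{eq:inversion} and Lemma~\ref{lem:upper}.
\end{proof}

\section{Matching upper and lower bounds for digit states}\label{sec:examples}

We first define the examples. Fix an odd prime $s$, and put $r=2s^2$ and $q=4r+1$. The Erd\H os--Tur\'an set \cite{ET41}
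\[
S=\{1+2sk+(k^2\bmod s):\ 0\le k<s\}\subseteq\{1,\dots,r\}
\]
has $s$ elements, and every integer has at most two ordered representations as a sum of two of them. Indeed, the sum of the elements indexed by $k$ and $l$ determines $k+l$ and $k^2+l^2\bmod s$, and hence $\{k,l\}$. Let
\[
e,\quad f,\quad\phi,\quad\check\phi\ \in\ell^2(\Z)
\]
be the normalised indicator functions of $\{0\}$, $\{-r,\dots,r\}\setminus\{0\}$, $S$ and $-S$, respectively. We call these four vectors \emph{letters}.

Fix once and for all an even, real, smooth function $g$ of unit norm in $L^2(\R)$, supported in $[-\frac14,\frac14]$. The \emph{digit state} with letters $u_0,\dots,u_{n-1}$ is the unit vector
\begin{equation}\label{eq:digit}
u(x)=\sum_{k_0,\dots,k_{n-1}}u_0(k_0)\cdots u_{n-1}(k_{n-1})\;g\Big(x-\sum_{j=0}^{n-1}k_jq^j\Big).
\end{equation}
Parity acts on digit states letter by letter: it fixes $e$ and $f$, and it exchanges $\phi$ and $\check\phi$. Two digit states $u,v$ are \emph{compatible} if for each $j$ the letters $u_j,v_j$ are both in $\{e,f\}$ or both in $\{\phi,\check\phi\}$. We then write $d(u,v)$ for the number of $j$ with $u_j\ne v_j$. Distinct compatible states have disjoint supports.

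Given $n=n_0+n_1+n_2\ge1$ with integers $n_i\ge0$, let $u$ and $v$ have the letters
\begin{equation}\label{eq:uv}
u:\ (\underbrace{e,\dots,e}_{n_0},\underbrace{\phi,\dots,\phi}_{n_1},\underbrace{\phi,\dots,\phi}_{n_2}),\qquad
v:\ (\underbrace{f,\dots,f}_{n_0},\underbrace{\check\phi,\dots,\check\phi}_{n_1},\underbrace{\phi,\dots,\phi}_{n_2}).
\end{equation}
Our target is $\rho=\kb\psi$, where $\psi$ is the normalisation of $u^{\otimes m}+v^{\otimes m}$.

\begin{theorem}[Sample complexity for digit states]\label{thm:digit}
For this target, put
\[
d_W=n_2+\max\{n_0,n_1\},\qquad d_D=n_0+n_1,\qquad d_{W+D}=n_0+\min\{n_1,n_2\}.
\]
For each model $Z\in\{W,D,W+D\}$,
\begin{equation}\label{eq:digitupper}
N^Z_{\eps,\delta}(\rho)\le(Cs)^{2md_Z}\;s^{\,Cm\sqrt n\log(m/\eps)}\,\log\frac1\delta .
\end{equation}
For $Z\in\{W,D\}$ with $d_Z\ge1$,
\begin{equation}\label{eq:digitlower}
N^Z_{\eps,\delta}(\rho)\ge\frac c{\eps^2}\Big(\frac s2\Big)^{2md_Z}\log\frac1\delta .
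\end{equation}
After a suitable squeezing, $\rho$ has total mean photon number at most $Cmq^n$.
\end{theorem}

\begin{theorem}[Attainable exponents]\label{thm:region}
For every fixed $m$, a pair $(a,b)$ is attainable in the sense of \eqref{eq:attainable} if and only if $0\le a\le1$ and $0\le b\le\min\{1,2a\}$.
\end{theorem}

\begin{corollary}[Single-mode separations]\label{cor:examples}
There are numbers $E_n\to\infty$ and three sequences of pure single-mode states of mean photon number at most $E_n$ which, for fixed $\eps$ and $\delta$, satisfy respectively:
\begin{enumerate}
\item $\NW=E_n^{1-o(1)}$ and $\ND=E_n^{o(1)}$;
\item $\NW=E_n^{1/2+o(1)}$ and $\ND=E_n^{1-o(1)}$;
\item $\NW=E_n^{1-o(1)}$, $\ND=E_n^{1-o(1)}$ and $\NB=E_n^{o(1)}$, the states having even parity.
\end{enumerate}
A fourth sequence of pure single-mode states satisfies
\[
\NW\ge c\,\eps^{-2}(9/4)^n\log(1/\delta),\qquad \ND\le e^{C\sqrt n\log(1/\eps)}\log(1/\delta).
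\]
\end{corollary}

These results rest on the following lemma. It says that connecting two compatible digit states by displacements costs a factor of order $s$ for each letter in which they differ, and only $s^{O(\sqrt n)}$ in addition.

\begin{lemma}\label{lem:key}
Let $u,v$ be any two compatible digit states with $n$ letters, and let $d=d(u,v)$.
\begin{enumerate}
\item For all $\alpha\in\C$ we have $|\langle u,D(\alpha)v\rangle|\le(2/s)^d$.
\item For every $\eta\in(0,1)$ there is an operator $A$ with
\[
\big\|A-\kk vu\big\|\le\eta,\qquad \dn A\le(Cs)^d\,s^{\,C\sqrt n\log(2/\eta)} .
\]
\end{enumerate}
\end{lemma}

\subsection{Matrix elements between digit states}

\begin{proof}[Proof of Lemma~\ref{lem:key}, part 1]
Write \eqref{eq:digit} as $u=\sum_k\tilde u(k)T_kg$, and likewise $v=\sum_l\tilde v(l)T_lg$. Then
\[
|\langle u,e^{ipX}T_tv\rangle|\le\sum_{k,l}|\tilde u(k)|\,|\tilde v(l)|\int|g(x-k)|\,|g(x-l-t)|\,dx .
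\]
The integral is at most one, and it vanishes unless $|k-l-t|<1/2$. So at most one value of $k-l$ contributes. We have $k-l=\sum_j(k_j-l_j)q^j$ with $|k_j-l_j|\le2r$. Since $q=4r+1$, this value determines every difference $k_j-l_j$. The sum is therefore at most
\[
\prod_{j=0}^{n-1}\ \max_{z\in\Z}\ \sum_k u_j(k)\,v_j(k-z).
\]
Each factor is at most one by Cauchy--Schwarz. If $\{u_j,v_j\}=\{e,f\}$, the factor equals $\max_kf(k)=1/(2s)$. If $\{u_j,v_j\}=\{\phi,\check\phi\}$, the inner sum is $1/s$ times the number of ordered representations of $z$, or of $-z$, as a sum of two elements of $S$. It is thus at most $2/s$.
\end{proof}

\subsection{Approximation by displacements}

We first show how to turn a test with a small spectral gap into an approximate projector.

\begin{lemma}\label{lem:cheb}
Let $u$ be a unit vector, $0<\gamma\le1/2$ and $\eta\in(0,1)$. Suppose that
\[
Gu=u,\qquad 0\le G\le\Id-\gamma\,(\Id-\kb u),\qquad \dn G\le L.
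\]
Then there is an operator $A$ with $\|A-\kb u\|\le\eta$ and $\dn A\le(5L)^k$, where $k=\lceil\gamma^{-1/2}\log(2/\eta)\rceil$.
\end{lemma}
\begin{proof}
Let $p_k$ be the Chebyshev polynomial of the first kind of degree $k$. Put $z=1/(1-\gamma)\le2$ and $A=p_k(zG)/p_k(z)$. Since $z\ge1+\gamma\ge\cosh\sqrt\gamma$, we have $p_k(z)\ge\cosh(k\sqrt\gamma)\ge1/\eta$. Now $Au=u$, and on $u^\perp$ the spectrum of $zG$ lies in $[0,1]$, where $|p_k|\le1$. This gives the error bound.

Let $c_j=\dn{p_j(zG)}$. Then $c_0=1$ and $c_1\le2L$, and the recurrence $p_{j+1}(x)=2xp_j(x)-p_{j-1}(x)$ gives $c_{j+1}\le4Lc_j+c_{j-1}$. As $L\ge\|G\|=1$, induction yields $c_k\le(5L)^k$. Dividing by $p_k(z)\ge1$ does not increase the cost.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}, part 2]
\emph{Step 1: digits as tensor factors.} Every real $x$ has a unique expansion
\[
x=y+\sum_{j=0}^{n-1}x_jq^j+x_nq^n,\qquad y\in[-\tfrac12,\tfrac12),\quad x_0,\dots,x_{n-1}\in\{-2r,\dots,2r\},\quad x_n\in\Z .
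\]
This identifies $L^2(\R)$ with $L^2[-\frac12,\frac12)\otimes(\C^q)^{\otimes n}\otimes\ell^2(\Z)$, and $u$ with $g\otimes u_0\otimes\dots\otimes u_{n-1}\otimes e$. For $0\le j\le n$ let $y_j=y+\sum_{i<j}x_iq^i$. We always have $|y_j|\le q^j/2$. On the support of any digit state,
\begin{equation}\label{eq:quarter}
|y_j|\le\frac14+r\,\frac{q^j-1}{q-1}=\frac{q^j}4 .
\end{equation}
Fix a smooth $\kappa:\R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$.

\emph{Step 2: operators on one digit.} The $q$-periodic function $h(z)=\sum_{i\in\Z}\kappa(z-iq)$ has Fourier coefficients $q^{-1}\hat\kappa(2\pi l/q)$ for $l\in\Z$. Since $|\hat\kappa(p)|\le C/(1+p^2)$, their absolute values sum to at most $C$, uniformly in $q$. For $j<n$ and $|l|\le r$, the operator $h(X/q^j-l)$ therefore has displacement cost at most $C$. It is multiplication by $\kappa(y_j/q^j)$ where $x_j=l$, and by zero elsewhere.

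For letters $\xi,\zeta$ define
\[
Q_j(\zeta,\xi)=\sum_{k,l}\zeta(k)\,\xi(l)\;T_{(k-l)q^j}\;h(X/q^j-l).
\]
This operator acts as $\kk\zeta\xi$ on digit $j$, as multiplication by $\kappa(y_j/q^j)$ on the lower factors, and trivially on the higher ones. It is thus a contraction. By \eqref{eq:quarter}, it maps a digit state with $j$th letter $\xi$ to the digit state in which that letter is replaced by $\zeta$. Moreover,
\begin{equation}\label{eq:localcost}
\dn{Q_j(\zeta,\xi)}\le C\|\zeta\|_{\ell^1}\|\xi\|_{\ell^1},\qquad
\|e\|_{\ell^1}=1,\quad\|f\|_{\ell^1}=2s,\quad\|\phi\|_{\ell^1}=\|\check\phi\|_{\ell^1}=\sqrt s .
\end{equation}

\emph{Step 3: the two outer factors.} The operator $Q_{\rm top}=\kappa(X/q^n)$ has cost at most $C$, by Fourier inversion. It acts as $\kb e$ on the last factor and as multiplication by $\kappa(y_n/q^n)$ on the others.

Let $Q_{\rm bot}=\sum_{k\in\Z}\kb{T_kg}$, which acts as $\kb g$ on the first factor and trivially on the others. We have
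\[
(Q_{\rm bot}\xi)(x)=\int J(x,t)\,\xi(x-t)\,dt,\qquad J(x,t)=\sum_{k\in\Z}g(x-k)\,g(x-t-k).
\]
The kernel $J$ is smooth, is $1$-periodic in $x$, and vanishes for $|t|\ge1/2$. Its Fourier coefficients in $x$ thus satisfy $|J_l(t)|\le C/(1+l^2)$. The representation $Q_{\rm bot}=\sum_l\int_{-1/2}^{1/2}J_l(t)\,e^{2\pi ilX}T_t\,dt$ shows that $\dn{Q_{\rm bot}}\le C$.

\emph{Step 4: a gapped test for $u$.} Let
\begin{equation}\label{eq:G}
G_u=\frac1{n+2}\Big(Q_{\rm bot}+\sum_{j=0}^{n-1}Q_j(u_j,u_j)+Q_{\rm top}\Big).
\end{equation}
Each summand is positive, fixes $u$, and is dominated by the projector onto the corresponding tensor factor of $u$. These $n+2$ projectors commute and have product $\kb u$. Consequently
\[
G_uu=u,\qquad 0\le G_u\le\Id-\frac{\Id-\kb u}{n+2},\qquad \dn{G_u}\le Cs^2 .
\]
Since $s\ge3$, Lemma~\ref{lem:cheb} provides $A_0$ with $\|A_0-\kb u\|\le\eta$ and $\dn{A_0}\le s^{C\sqrt n\log(2/\eta)}$.

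\emph{Step 5: changing the letters.} Let $Q$ be the product, in any order, of the $d$ operators $Q_j(v_j,u_j)$ with $u_j\ne v_j$. It is a contraction with $Qu=v$. Compatibility and \eqref{eq:localcost} give $\dn Q\le(Cs)^d$. The operator $A=QA_0$ has the required properties.
\end{proof}

\subsection{Proofs of the separations}

\begin{proof}[Proof of Theorem~\ref{thm:digit}]
For $u,v$ as in \eqref{eq:uv}, the states $u,v,\Pi u,\Pi v$ are pairwise compatible, with
\begin{equation}\label{eq:distances}
\begin{gathered}
d(u,v)=n_0+n_1,\qquad d(u,\Pi v)=d(v,\Pi u)=n_0+n_2,\\
d(u,\Pi u)=d(v,\Pi v)=n_1+n_2 .
\end{gathered}
\end{equation}
Put $U=u^{\otimes m}$ and $V=v^{\otimes m}$. If $n_0+n_1=0$, then $\psi=U=V$. Otherwise $U\perp V$ and $\psi=(U+V)/\sqrt2$.

\emph{Upper bounds.} In both cases $\rho$ is a sum of four terms $\kk\xi\zeta^{\otimes m}$ with $\xi,\zeta\in\{u,v\}$ and coefficients in $[0,\frac12]$. We apply part 2 of Lemma~\ref{lem:key} with $\eta=\eps/(8m)$ and take $m$th tensor powers, which gives an error of at most $(1+\eta)^m-1\le\eps/4$ for each term. Put $\Lambda=s^{Cm\sqrt n\log(m/\eps)}$. Each term can then be approximated in two ways:
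\begin{itemize}
\item[-] by an operator $A$ with $\dn A\le(Cs)^{m\,d(\xi,\zeta)}\Lambda$;
\item[-] by an operator $B\Pi$ with $\dn B\le(Cs)^{m\,d(\xi,\Pi\zeta)}\Lambda$, because $\kk\xi\zeta=\kk\xi{\Pi\zeta}\,\Pi$.
\end{itemize}
We use the first way in the displacement model, the second in the Wigner model, and the cheaper one for each term in the combined model. By \eqref{eq:distances}, the largest distance that occurs is $d_D$, $d_W$ and $d_{W+D}$, respectively. The total error is at most $\eps/2$. Lemma~\ref{lem:upper} now gives \eqref{eq:digitupper}, where a factor $C\eps^{-2}$ is absorbed into a power of $\Lambda$.

\emph{Lower bounds.} First take $\Delta=6\eps\kb U$. It satisfies $\tn\Delta\le1/2$ and $\Tr(\rho\Delta)\ge3\eps$, and part 1 of Lemma~\ref{lem:key} gives
\[
\|w_\Delta\|_\infty\le6\eps\,(2/s)^{m(n_1+n_2)} .
\]
By Lemma~\ref{lem:lower}, this proves \eqref{eq:digitlower} for $Z=W$ when $n_0\le n_1$.

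In the remaining cases $n_0+n_1\ge1$, and we take $\Delta=3\eps(\kk UV+\kk VU)$. Then $\tn\Delta=6\eps$ and $\Tr(\rho\Delta)=3\eps$, and
\[
\|w_\Delta\|_\infty\le6\eps\,(2/s)^{m(n_0+n_2)},\qquad \|\chi_\Delta\|_\infty\le6\eps\,(2/s)^{m(n_0+n_1)} .
\]
As $U$ and $V$ are orthogonal Schwartz functions, $\chi_\Delta$ is smooth and bounded and vanishes at the origin. Hence $|\chi_\Delta(\alpha)|\le M|\alpha|$ for some $M$. Both parts of Lemma~\ref{lem:lower} apply, and they give \eqref{eq:digitlower} for $Z=W$ with $n_0>n_1$ and for $Z=D$.

\emph{Energy.} The vector $\psi$ is a normalised combination of translates of $g^{\otimes m}$ with disjoint supports, so $\|\partial_i\psi\|=\|g'\|$ for each coordinate $i$. By \eqref{eq:quarter}, $\psi$ is supported in $[-q^n/4,q^n/4]^m$. Squeeze every mode so that positions shrink by the factor $q^{n/2}$. The second moments of position and momentum in each mode are then at most $q^n/16$ and $q^n\|g'\|^2$. The total mean photon number is therefore at most $Cmq^n$.
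\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
An attainable pair satisfies $0\le a,b\le1$ by Proposition~\ref{prop:energy}. It satisfies $b\le2a$ by Theorem~\ref{thm:quadratic} with $\eps=1/160$.

Conversely, for $n\ge3$ choose a prime $s\in[n,2n]$, and put $E_n=Cmq^n=s^{2n(1+o(1))}$. By Theorem~\ref{thm:digit}, the squeezed targets satisfy
\begin{equation}\label{eq:exponents}
\NW=E_n^{\,md_W/n+o(1)},\qquad \ND=E_n^{\,md_D/n+o(1)},\qquad \NB\le E_n^{\,md_{W+D}/n+o(1)} .
\end{equation}
When $d_D=0$, the lower bound in the middle is simply $\ND\ge1$. The choice $n_1=0$, $n_0=\lceil bn\rceil$ attains $(1,b)$ for every $b\in[0,1]$. The choice $n_2=0$, $n_0=\lceil an\rceil$ attains $(a,1)$ for every $a\in[\frac12,1]$.

Every nonzero point of the trapezoid is $t$ times one of these pairs for some $t\in(0,1]$. It is attained by the same states with $E_n$ replaced by $E_n^{1/t}$. The origin is attained by the vacuum.
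\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Let $m=1$. The first three sequences follow from \eqref{eq:exponents} with
\[
(n_0,n_1,n_2)=(0,0,n),\qquad(\lceil n/2\rceil,\lfloor n/2\rfloor,0),\qquad(0,n,0).
\]
In the third case $v=\Pi u$, so $\psi$ is even. For the fourth sequence, take $s=3$ and $(n_0,n_1,n_2)=(0,0,n)$ in Theorem~\ref{thm:digit}.
\end{proof}

\begin{remark}[Certification]
For the fourth sequence, $\rho=\kb u$, the gap is exponential if one only has to distinguish $\sigma=\rho$ from $F(\rho,\sigma)\le1/2$. The operator \eqref{eq:G} has expectation $1$ in the first case and at most $1-1/(2n+4)$ in the second. Its cost is at most $C$, so the estimator of Lemma~\ref{lem:upper} decides with $O(n^2\log(1/\delta))$ displacement measurements. On the other hand, \eqref{eq:twopoint} with $\sigma_+=\rho$ and $\sigma_-=\tau_\lambda$, $\lambda\to\infty$, shows that $(9/4)^n\log\frac1{3\delta}$ parity measurements are necessary.
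\end{remark}

\begin{remark}[Product states]
With a growing number of modes, familiar states already separate the models. Let $\varphi$ be a single-mode Schwartz function of unit norm that is not an eigenvector of any displaced parity. An example is the cubic phase state $\varphi(x)\propto e^{ix^3-x^2/2}$. Then $\omega=\|w_{\kb\varphi}\|_\infty<1$, because the supremum is attained. For $\rho=\kb\varphi^{\otimes m}$ and $m\ge2$,
\[
\NW(\rho)\ge c\,\eps^{-2}\omega^{-2m}\log(1/\delta),\qquad \ND(\rho)\le e^{C_\varphi\sqrt m\log(1/\eps)}\log(1/\delta).
\]
The first bound is Lemma~\ref{lem:lower} with $\Delta=3\eps\rho$. The second follows from Lemmas~\ref{lem:cheb} and~\ref{lem:upper}, with $G$ the average of the $m$ single-mode projectors, $\gamma=1/m$ and $L=\|\chi_{\kb\varphi}\|_1$.
\end{remark}

Theorem~\ref{thm:region} settles the comparison on the scale of powers of the energy. We do not know whether $e^{\Omega(n)}$ against $e^{O(\sqrt n)}$ is the largest possible gap when $\NW$ is compared directly with $\ND$.

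\section{Comparison of the $L^1$-norms}\label{sec:norms}

Unlike the sample complexities, the $L^1$-norms of the two functions control each other polynomially in both directions.

\begin{theorem}[Sum--difference inequalities for pure states]\label{thm:norms}
Let $\rho$ be a pure state on $L^2(\R^m)$ and let $0<\eps<1$. Then
\begin{equation}\label{eq:smoothed}
\|\chi_\rho\|_1^{(3\eps)}\le\big(\|w_\rho\|_1^{(\eps)}\big)^2,\qquad
\|w_\rho\|_1^{(4\eps)}\le\eps^{-2}\big(\|\chi_\rho\|_1^{(\eps)}\big)^2 .
\end{equation}
Without smoothing,
\begin{equation}\label{eq:unsmoothed}
\|\chi_\rho\|_1\le\|w_\rho\|_1^2,\qquad \|w_\rho\|_1\le\|\chi_\rho\|_1^3 .
\end{equation}
\end{theorem}

\begin{remark}
From $\|w_\rho\|_2=1$ one gets $\|w_\rho\|_1^{(4\eps)}\ge(1-4\eps)/\|w_\rho\|_\infty$. For the first sequence in Corollary~\ref{cor:examples} and fixed $\eps\le1/16$, Lemma~\ref{lem:key} and \eqref{eq:smoothed} therefore give $\|\chi_\rho\|_1^{(\eps)}\ge E_n^{1/4-o(1)}$, although $\ND=E_n^{o(1)}$. We do not claim that the exponents in Theorem~\ref{thm:norms} are optimal.
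\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
Write $\rho=\kb\psi$, $\chi=\chi_\rho$ and $w=w_\rho$. If $h_1,h_2\in L^1\cap L^2$, then \eqref{eq:weyl} gives $\Op(h_1)\Op(h_2)=\Op(h_3)$ with $|h_3|\le|h_1|*|h_2|$. In particular $h_3\in L^1\cap L^2$ and $\|h_3\|_1\le\|h_1\|_1\|h_2\|_1$.

\emph{Bounds on $\chi$.} Let $h\in L^1$ with $\|w-h\|_2\le\eps$. By \eqref{eq:inversion}, the operator $(\Op(h)\Pi)^2$ is within $2\eps+\eps^2\le3\eps$ of $\rho$ in Hilbert--Schmidt norm. It equals $\Op(h_3)$ with $\|h_3\|_1\le\|h\|_1^2$. This proves the first inequality in \eqref{eq:smoothed}, and the choice $h=w$ proves the first in \eqref{eq:unsmoothed}.

\emph{Fourier identities.} The symplectic Fourier transform $\cF h(\beta)=\int e^{\alpha\cdot\bar\beta-\bar\alpha\cdot\beta}h(\alpha)\,d\mu(\alpha)$ is a unitary involution on $L^2(\mu)$. For a state $\sigma$ put $\sigma_\beta=D(\beta)\sigma D(\beta)^*$. Conjugating $\sigma=\int\chi_\sigma(\alpha)D(\alpha)^*d\mu$ by $D(\beta)$ gives, for every trace class $A$,
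\begin{equation}\label{eq:fourier}
\Tr(A\sigma_\beta)=\cF\big[\chi_\sigma\,\Tr(AD(\cdot)^*)\big](\beta).
\end{equation}
Taking $A=\rho$ with $\sigma=\rho$ and with $\sigma=\Pi\rho\Pi$, we obtain
\begin{equation}\label{eq:squares}
\cF(|\chi|^2)=|\chi|^2,\qquad \cF(w^2)=\bar\chi^2 .
\end{equation}

\emph{The unsmoothed bound on $w$.} We may assume $\chi\in L^1$. For every $\beta$,
\[
w(\beta)\Op(w)=w(\beta)\,\rho\,\Pi=\rho\,D(\beta)\,\Pi\rho\Pi=\Op(\bar\chi)\,D(\beta)\Op(\chi).
\]
Hence $\|w\|_\infty\|w\|_1\le\|\chi\|_1^2$. Using $\|w\|_2=\|\chi\|_2=1$, \eqref{eq:squares} and H\"older's inequality, we find
\[
\|w\|_\infty^2\ge\int w^4\,d\mu=\int|\chi|^4\,d\mu\ge\|\chi\|_1^{-2}.
\]
Together these give $\|w\|_1\le\|\chi\|_1^3$.

\emph{The smoothed bound on $w$.} Let $\|\chi-h\|_2\le\eps$ and $L=\|h\|_1<\infty$. The set $\{|h|>\eps^2/L\}$ has measure at most $L^2/\eps^2$. Let $P$ be multiplication by its indicator function. Then $\|(\Id-P)h\|_2\le\eps$, so $\|(\Id-P)\chi\|_2\le2\eps$.

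Define operators $K,K':L^2(\R^m)\to L^2(\mu)$, both of Hilbert--Schmidt norm one, by
\[
(K\xi)(\alpha)=\chi(\alpha)\,\langle D(\alpha)\psi,\xi\rangle,\qquad
(K'\xi)(\alpha)=w(\alpha)\,\langle D(\alpha)\Pi\psi,\xi\rangle .
\]
Equation \eqref{eq:fourier} with $\sigma=\rho$ and $A=\kk\xi\psi$ says that $K=\cF K$. Also $\hs{(\Id-P)K}=\|(\Id-P)\chi\|_2\le2\eps$. The operator $K_0=P\cF PK$ therefore satisfies
\begin{equation}\label{eq:K0}
\begin{aligned}
\hs{K-K_0}&\le\hs{(\Id-P)K}+\hs{P\cF(\Id-P)K}\le4\eps,\\
\tn{K_0}&\le\hs{P\cF P}\,\hs K\le L^2/\eps^2,
\end{aligned}
\end{equation}
where the last step uses that the kernel of $\cF$ has modulus one.

Next, $K^*K=\int|\chi(\alpha)|^2\rho_\alpha\,d\mu$ and $K'^*K'=\int w(\alpha)^2(\Pi\rho\Pi)_\alpha\,d\mu$. A mixture $\int p(\alpha)\sigma_\alpha\,d\mu$ has characteristic function $\cF p(-\beta)\,\chi_\sigma(\beta)$. By \eqref{eq:squares}, both mixtures have characteristic function $|\chi|^2\chi$, so they are equal. It follows that $K'=YK$ for a partial isometry $Y$ on $L^2(\mu)$.

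It remains to recover $w$ from $K'$. Every Hilbert--Schmidt operator $H:L^2(\R^m)\to L^2(\mu)$ has the form $(H\xi)(\alpha)=\langle t(\alpha),\xi\rangle$ with $\hs H^2=\int\|t(\alpha)\|^2d\mu$. Define the linear map
\[
\Phi(H)(\alpha)=\langle t(\alpha),D(\alpha)\Pi\psi\rangle .
\]
Then $\Phi(K')=w$ and $\|\Phi(H)\|_2\le\hs H$. If $H=\kk{h_0}\xi$ has rank one, then $\Phi(H)=h_0\,\langle\xi,D(\cdot)\Pi\psi\rangle$, which has $L^1$-norm at most $\|h_0\|_2\|\xi\|$ by Cauchy--Schwarz and Moyal's identity. The singular value decomposition gives $\|\Phi(H)\|_1\le\tn H$ in general. By \eqref{eq:K0}, the function $\Phi(YK_0)$ is within $4\eps$ of $w$ in $L^2$ and has $L^1$-norm at most $L^2/\eps^2$. Taking the infimum over $h$ finishes the proof.
\end{proof}

\end{document}
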